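# The Cost of Estimating Risk Sets: Minimax Excess Risk of the Cox Loss without Proportional Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for risk scores learned from right censored data contain a term for estimating the risk sets. For the Cox loss, its constant is exponential in the size of the score. We show that no estimator avoids this cost when proportional hazards is not assumed, and we determine its size.

For a covariate with $k$ levels and an otherwise arbitrary distribution, the minimax excess risk has order $n^{-1/k}\log n$ for fixed $k$. We also find its exact asymptotic value as $k\to\infty$, uniformly in $n$. Consequently, competing with all linear Cox scores in $d$ binary covariates requires a sample size doubly exponential in $d$.

Next, suppose that the optimal score on a fixed $p$-dimensional cube of side at least 4 has supremum norm and Lipschitz constant at most $B$, and that a fraction at least $a_2$ of the subjects is censored at the end of the study. For large $B$ and $n\ge e^{2B}$, the minimax rate is $(e^{2B}/n)^{2/(p+2)}$ up to powers of $B$. If $2B/\log n\to\kappa\in[1,\infty)$, the minimax risk converges to $(1-a_2)\log\kappa$.

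**Keywords:** excess risk, minimax lower bound, model misspecification, partial likelihood, risk score

## 1. Introduction

The partial likelihood of Cox (1972) is often used as a loss for learning a risk score, whether or not the hazards are proportional. The loss of a subject who fails depends on an average over all subjects still at risk, and this average must itself be estimated.

Han et al. (2026) studied a general family of such losses. They split the excess risk of a neural network estimator into an approximation error, a classical estimation error and a risk-set estimation error. Their main theorem requires a bounded Lipschitz minimizer and a positive probability of reaching the end of the study, but no model for the hazard. For the Cox loss they obtain the rate $(\log n/n)^{1/(p+2)}$. Their risk-set term has a factor of order $e^{8\mathcal B}$, where the network bound $\mathcal B$ is at least three times the bound $B$ on the optimal score.

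In this article, we ask how much of the risk-set term is unavoidable. The answer is already unusual for a covariate with $k$ levels. This is a convex problem with $k-1$ parameters, and for fixed $k$ the rate $n^{-1/2}\log n$ is attainable if the population risk sets are known. When they are unknown, the minimax rate is $n^{-1/k}\log n$. In the Lipschitz setting, the effective sample size is $ne^{-2B}$. Thus the exponent of $n$ in Han et al. (2026) can be doubled, but the exponential dependence on $B$ must remain.

Our results relate to earlier work as follows.

(i) Zhong et al. (2022) and Ghosal et al. (2026) obtained nearly optimal rates for deep Cox models. They assume proportional hazards, a fixed bound on the score, and a lower bound on survival to the end of the study given the covariates. We drop these assumptions and find the resulting minimax risk.

(ii) Kong and Nan (2014) proved oracle inequalities for the Cox lasso in which the risk-set error also has an exponential constant. We give lower bounds of this kind that apply to all estimators.

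(iii) Struthers and Kalbfleisch (1986) and Lin and Wei (1989) treated misspecified Cox models at a fixed distribution, where regularity conditions give parametric rates. Reid and Crépeau (1985) derived the influence function of the Cox estimator, which is unbounded. We show that no change of estimator makes the parametric rates uniform.

(iv) In logistic regression, Hazan et al. (2014) showed that proper learners cannot have fast rates with constants polynomial in the norm. Foster et al. (2018) removed this obstacle by improper learning. Our lower bounds allow improper learners and apply even at constant accuracy.

(v) Hiding a mixture component of mass about $1/n$ is a classical device (Bahadur and Savage, 1956). McAllester and Stratos (2020) used it to limit lower confidence bounds on mutual information, including those based on the Donsker–Varadhan objective, which also contains the logarithm of an expectation. That is the closest idea to our lower bound. The new feature here is that nested risk sets make the $k$ levels share a total score range of about $\log n$.

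Section 2 defines the loss and the estimators. Section 3 states the results and the example behind them. Section 4 discusses their scope, and the Appendix contains the proofs.

## 2. Estimation Method

Let $X$ be the covariate, $Y\in[0,\tau]$ the observed time and $\Delta$ the failure indicator. We observe $n$ independent copies $O_1,\dots,O_n$ of $O=(X,Y,\Delta)\sim P$, with empirical measure $P_n$. A score is a bounded measurable function $g$ of the covariate. For a finite measure $Q$ on the sample space, define

$$
A_g(t)=\int I(y\ge t)e^{g(x)}\,dQ,\qquad L_Q(g)=\int\delta\{\log A_g(y)-g(x)\}\,dQ, \tag{1}
$$

and let $F(dt)=Q(Y\in dt,\Delta=1)$. Unless another measure is named, $Q=P$. The population and empirical Cox losses of Han et al. (2026) are

$$
PR(g)=L_P(g)-L_P(0),\qquad PR_n(g)=L_{P_n}(g)-L_{P_n}(0).
$$

The excess risk is $\mathcal E_P(g)=PR(g)-\inf_{g'}PR(g')$, with the infimum over all scores. These quantities do not change when a constant is added to $g$ or time is rescaled. An estimator may return any score.

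Our upper bounds use two procedures. For $X\in\{1,\dots,k\}$, we use an *augmented estimator*. If $n\ge k^{30}$, add $k^{12}$ artificial subjects to each level, all failing at time $\tau+1$, and minimize the Cox loss of the enlarged sample. If $n<k^{30}$, return zero. The exponents are chosen for convenience in the proof. Like the penalty of Heinze and Schemper (2001), augmentation prevents infinite estimates. Its main purpose here is to represent long-term survivors that the sample has missed.

For Lipschitz scores, we minimize $PR_n$ over a finite net in the supremum norm. When $e^{2B}$ is too large relative to $n$, we restrict the net to scores whose range is slightly less than $\log n$.

## 3. Theoretical Results and Examples

Let

$$
\mathcal M(n,k)=\inf_{\widehat g}\sup_P E\,\mathcal E_P(\widehat g),
$$

where the supremum is over all distributions with $X\in\{1,\dots,k\}$. Define

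$$
G(x)=\frac{x}{e^x-1}-\log(1-e^{-x})\quad(x>0),\qquad G(\infty)=0. \tag{2}
$$

This is the entropy of the geometric distribution with ratio $e^{-x}$.

**Theorem 1** *There are universal constants $c,C>0$ such that the following statements hold.*

*(i) For all $n,k\ge2$,*

$$
c\,G\Big(\frac{\log n}{k}\Big)\le\mathcal M(n,k)\le C\,G\Big(\frac{\log n}{k}\Big).
$$

*In particular, $\mathcal M(n,k)$ has order $n^{-1/k}\log n$ for each fixed $k$.*

*(ii) We have*

$$
\lim_{k\to\infty}\ \sup_{n\ge2}\left|\frac{\mathcal M(n,k)}{G(k^{-1}\log n)}-1\right|=0.
$$

*The augmented estimator attains the upper bounds in (i) and (ii).*

*(iii) If the functions $S_j(t)=P(X=j,Y\ge t)$ are given to the estimator, it can achieve expected excess risk at most $Ck^2n^{-1/2}\log n$ for every $P$.*

Part (iii) shows that, for $k\ge3$, the slow rate is caused by estimating the risk sets. The lower bounds come from the following example, which has no tied failures and no censoring before $\tau$.

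*Example* **1.** Take $\tau=k+1$. At each level $j$, put a unit mass of subjects who fail uniformly on $(j-1,j)$ and a mass $\epsilon\ge0$ of subjects who are censored at $\tau$. Call this measure $Q_\epsilon$, and let $P_\epsilon=Q_\epsilon/\{k(1+\epsilon)\}$.

When $\epsilon=0$, the loss approaches its infimum only as all gaps between successive scores tend to infinity. When $\epsilon>0$, Lemma 5 shows that an optimal score is

$$
g^*(j)=-\frac jk\log\Big(1+\frac1\epsilon\Big).
$$

A sample from $P_0$ cannot exclude $\epsilon\approx1/n$, for which the optimal gaps are about $k^{-1}\log n$. Under $P_0$, a score with these gaps has excess risk of order $G(k^{-1}\log n)$.

The optimal score in Example 1 is linear in $j$, and hence in the binary digits of $j-1$. This gives a result for ordinary Cox regression.

**Corollary 2** *Let $P$ range over all distributions with $X\in\{0,1\}^d$. Theorem 1(i) and (ii) hold with $k=2^d$ for*

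$$
\inf_{\widehat g}\sup_P\Big\{E\,PR(\widehat g)-\inf_{\beta\in\mathbb R^d}PR(x\mapsto\beta^\top x)\Big\},
$$

*where $\widehat g$ need not be linear. For fixed $\eta>0$, the smallest $n\ge 2$ at which this quantity is at most $\eta$ satisfies $\log n\sim G^{-1}(\eta)\,2^d$ as $d\to\infty$.*

We now turn to Lipschitz scores. Fix $p\ge1$, $a_1\ge2$ and $a_2\in(0,1)$. Let $\mathcal P(B)$ consist of the distributions with $X\in[-a_1,a_1]^p$ that satisfy the following conditions.

(C1) $P(Y=\tau,\Delta=0)\ge a_2$.

(C2) $PR$ has a minimizer $g^*$ with $g^*(0)=0$, $\|g^*\|_\infty\le B$ and $|g^*(x)-g^*(x')|\le B\|x-x'\|_2$.

These are the distributional conditions in Theorem 1 of Han et al. (2026), with their $a_3$ written as $B$, except that (C1) counts only the censored subjects at $\tau$. No further condition is placed on the law of $X$. We also consider a stronger assumption on follow-up, with a fixed $a_0>0$.

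(D1) $P(Y=\tau\mid X)\ge a_2$ almost surely, and $P(\Delta=1)\ge a_0$.

Write $\mathcal M_{\rm Lip}(n,B)=\inf_{\widehat g}\sup_{P\in\mathcal P(B)}E\,\mathcal E_P(\widehat g)$.

**Theorem 3** *(i) There are positive constants $B_0,c,C$, depending only on $(p,a_1,a_2)$, such that for $B\ge B_0$ and $n\ge e^{2B}$,*

$$
cB^{-4}\Big(\frac{e^{2B}}n\Big)^{2/(p+2)}\le\mathcal M_{\rm Lip}(n,B)\le CB^2\Big(\frac{e^{2B}}n\Big)^{2/(p+2)}.
$$

*(ii) If $2B_n/\log n\to\kappa\in[1,\infty)$, then*

$$
\mathcal M_{\rm Lip}(n,B_n)\longrightarrow(1-a_2)\log\kappa .
$$

*(iii) Over the distributions in $\mathcal P(B)$ that satisfy (D1), the minimax excess risk is at most $CB^2n^{-2/(p+2)}$ for all $B\ge1$ and $n\ge2$. Here $C$ may also depend on $a_0$.*

**Remark 4** *Under (C1) and (C2), part (ii) excludes every bound of the form $C(e^{2\theta B}/n)^r$ with $\theta<1$ and $r>0$, for any estimator. The factor $e^{2B}$ is therefore the limit of improvement for the Cox case of Theorem 1 in Han et al. (2026). Their Corollary 4 additionally assumes the first half of (D1). By part (iii), that assumption allows the exponential factor to be removed, provided the probability of failure is bounded below.*

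## 4. Discussion

The risk-set estimation error can determine the minimax rate of the Cox loss. A subject with a high score who remains at risk affects the loss of every later failure, so a fraction $e^{-2B}$ of the population can change the optimal score. A lower bound on the overall size of the last risk set does not prevent this, whereas (D1) does.

The lower bounds use strongly non-proportional hazards, and we make no claim that they hold within the proportional hazards model. The upper bounds in Theorem 3 use finite nets. They identify the attainable statistical accuracy but say nothing about efficient computation or a particular network architecture. The exact power of $B$ in Theorem 3(i), and the leading constant in Theorem 1 for fixed $k$, remain open.

## Appendix A. Technical proofs

Constants $c,C$ may change from line to line. They are universal in A.2 and A.3, and may depend on $(p,a_0,a_1,a_2)$ afterwards, with $a_0$ entering only in Theorem 3(iii). We write $w=e^g$.

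### A.1 Preliminaries

We have $G(x)=\sum_{m\ge1}(x+1/m)e^{-mx}$ and $G'(x)=-x/\{4\sinh^2(x/2)\}$. Hence $G$ is positive, decreasing and convex, and

$$
\begin{gathered}
G(x)\ge\max\{(1+x)e^{-x},\log(1/x)\},\\
G(x)\sim xe^{-x}\ \ (x\to\infty),\qquad G(x)=\log(e/x)+o(1)\ \ (x\to0).
\end{gathered} \tag{3}
$$

Direct integration gives

$$
\int_0^1\log(1+\nu/s)\,ds=G\{\log(1+1/\nu)\}. \tag{4}
$$

For positive sequences $x$ and $y$,

$$
y-x\to0\ \text{ and }\ \log(y/x)=o(1+|\log x|)\quad\Longrightarrow\quad G(y)/G(x)\to1. \tag{5}
$$

This follows from (3) and continuity, by passing to subsequences on which $x$ converges in $[0,\infty]$.

A finite measure $\mu$ on the line satisfies $\mu\{t:\mu[t,\infty)\le s\}\le s$. Thus, for nonincreasing $\phi\ge0$,

$$
\int\phi(\mu[t,\infty))\,d\mu(t)\le\int_0^{\mu(\mathbb R)}\phi(s)\,ds. \tag{6}
$$

Finally, let $\Lambda(t)=\int_{[0,t]}dF/A_g$. The functional $L_Q$ is convex. Differentiation and Fubini's theorem show that $g$ minimizes it if and only if

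$$
\int u(x)\{\delta-e^{g(x)}\Lambda(y)\}\,dQ=0\quad\text{for all bounded }u. \tag{7}
$$

For $u\equiv1$, this identity holds for every $g$.

### A.2 Lower Bounds in Theorem 1 and Proof of Corollary 2

For positive $w_1,\dots,w_k$, let $W_j=\sum_{l=j}^kw_l$, $W=W_1$ and $W_{k+1}=0$. For $\xi\ge0$, define

$$
\Gamma(w,\xi)=\frac1k\sum_{j=1}^kG\Big(\log\frac{W_j+\xi}{W_{j+1}+\xi}\Big).
$$

**Lemma 5** *In Example 1, $L_{Q_\epsilon}(g)=-k+k\Gamma(w,\epsilon W)$. For $\epsilon>0$, the minimum of $\Gamma(w,\epsilon W)$ is $G(\gamma)$, where $\gamma=k^{-1}\log(1+1/\epsilon)$, and it is attained at $w_j\propto e^{-j\gamma}$. For $\epsilon=0$, the infimum is zero and is approached by these weights as $\gamma\to\infty$.*

*Moreover, let $k=m+r$ with integers $m,r\ge1$, and put $R=W_{m+1}/W$. Then*

$$
\Gamma(w,\xi)\ge\frac mkG\Big(\frac1m\log\frac1R\Big),\qquad
\Gamma(w,\xi)\ge\frac rkG\Big\{\frac1r\log\Big(1+\frac R\epsilon\Big)\Big\}. \tag{8}
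$$

*The first inequality holds for $\xi\ge0$ and the second for $\xi\ge\epsilon W>0$.*

**Proof** For $t\in(j-1,j)$, we have $A_g(t)=(j-t)w_j+W_{j+1}+\epsilon W$. The formula for the loss follows from (4) and $\int_0^1\log s\,ds=-1$.

The arguments of $G$ in $\Gamma(w,\epsilon W)$ sum to $k\gamma$, so Jensen's inequality gives the lower bound $G(\gamma)$. For the stated weights, $W_j+\epsilon W=\epsilon We^{(k+1-j)\gamma}$, and every argument equals $\gamma$. When $\epsilon=0$, these weights make every argument at least $\gamma$.

For (8), the first $m$ arguments sum to at most $\log(1/R)$, and the last $r$ sum to at most $\log(1+R/\epsilon)$. Apply Jensen's inequality to either group and discard the other. ■

Take $\epsilon=1/(n-1)$, so that $\gamma=k^{-1}\log n$. Since $P_\epsilon\ge(1-1/n)P_0$, we have $P_\epsilon^n\ge P_0^n/4$. By Lemma 5,

$$
\mathcal E_{P_0}(g)=\Gamma(w,0),\qquad \mathcal E_{P_\epsilon}(g)\ge\tfrac12\{\Gamma(w,\epsilon W)-G(\gamma)\}\ge0.
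$$

For $s>0$, define

$$
\alpha=\frac mkG\Big(\gamma+\frac sm\Big),\qquad
\beta=\frac rkG\Big\{\frac1r\log(1+e^{r\gamma-s})\Big\}-G(\gamma).
$$

By (8), a score with $R\ge e^{-m\gamma-s}$ has $\mathcal E_{P_0}\ge\alpha$, and any other score has $\mathcal E_{P_\epsilon}\ge\beta/2$. Suppose that $\beta>0$ and that an estimator has worst-case risk $\mathcal R$. The $P_0^n$-probabilities of the two cases are then at most $\mathcal R/\alpha$ and $8\mathcal R/\beta$. Therefore

$$
\mathcal M(n,k)\ge(\alpha^{-1}+8\beta^{-1})^{-1}. \tag{9}
$$

*Fixed $k$.* Take $r=1$ and $s=\log(2k)$. As $n\to\infty$, (3) gives $\alpha/G(\gamma)\to(m/k)e^{-s/m}$ and $\beta/G(\gamma)\to1$. For each of the finitely many remaining $n$, a sufficiently large $s$ makes $\beta$ positive. Hence $\inf_n\mathcal M(n,k)/G(\gamma)>0$.

*Growing $k$.* Let $k\to\infty$ with arbitrary $n=n_k\ge2$. Put

$$
\ell=\log k,\qquad r=\lceil k/\ell\rceil,\qquad s=r\min(\gamma,\sqrt\ell)+\ell^3.
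$$

Then $m/k\to1$, $s/m\to0$ and $s/(m\gamma)=O\{1/\ell+\ell^3/(k\gamma)\}$. The last quantity tends to zero if $\gamma\ge k^{-1/2}$, and it is $O(\ell^3)$ otherwise. In both cases (5) gives $\alpha\sim G(\gamma)$.

If $\gamma\le\sqrt\ell$, the first argument of $G$ in $\beta$ is at most $e^{-\ell^3}$. Thus $\beta+G(\gamma)\ge\ell^2$, whereas $G(\gamma)=O(\ell)$. If $\gamma>\sqrt\ell$, that argument is at most $\gamma-\sqrt\ell+1$, so (3) gives

$$
\beta+G(\gamma)\ge\ell^{-3/2}e^{\sqrt\ell-1}\gamma e^{-\gamma}.
$$

In both cases $\beta/G(\gamma)\to\infty$. Now (9) proves the lower bound in (ii). Together with the result for fixed $k$, it proves the lower bound in (i).

For Corollary 2, identify $x\in\{0,1\}^d$ with $j=1+\sum_l2^{l-1}x_l$. By Lemma 5, the infimum over linear scores equals the unrestricted infimum under both $P_0$ and $P_\epsilon$. The lower bounds therefore carry over. The upper bounds carry over because restricting the comparator can only reduce the excess risk. The statement on sample size follows from (ii), since $G$ is continuous and strictly decreasing. ■

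### A.3 Upper Bounds in Theorem 1

Let $F_i(dt)=P(X=i,Y\in dt,\Delta=1)$. For $\eta>0$, define

$$
L^\eta(g)=\sum_i\int\log\frac{\sum_j\{S_j(t)+\eta\}w_j}{w_i}\,dF_i(t)\ \ge\ L_P(g).
$$

The next lemma bounds, for every distribution, the cost of adding survivors to the risk sets.

**Lemma 6** *Let $x>0$ and $\eta=k^{-2}e^{-kx}$. For every score $g^\circ$, there is a score $g$ such that*

$$
L^\eta(g)\le L_P(g^\circ)+(1+1/k)G(x),\qquad W/\min_iw_i\le2/(x\eta).
$$

**Proof** Let $\pi_j=P(X=j)+k^{-2}$ and $v_j=\pi_je^{g^\circ(j)}$. Relabel the levels so that $v_1\ge\dots\ge v_k$. Put $V_j=\sum_{l>j}v_l/v_j$ and $\nu=1/(e^x-1)$. Define

$$
v_1'=1,\qquad\frac{v'_{j+1}}{v_j'}=\frac{V_j+\nu}{1+V_{j+1}+\nu},\qquad\xi=\nu v_k',\qquad w_j=\frac{v_j'}{\pi_j}.
$$

Since $v_{j+1}/v_j=V_j/(1+V_{j+1})\le1$, we have $v_{j+1}/v_j\le v'_{j+1}/v'_j\le1$. Backward induction gives

$$
\xi+\sum_{l>j}v_l'=(V_j+\nu)v_j'.
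$$

Adding $v_j'$ to the left side thus multiplies it by at most $1+1/\nu=e^x$. Hence $\sum_lv'_l\le e^{kx}\xi$ and $\eta W\le\xi$. Also $w_i\ge v_k'/2=\xi/(2\nu)$. As $\nu\le1/x$, the second assertion follows.

Write $s_j=S_j(t)/\pi_j\in[0,1]$. The differences $v_j'/v_i'-v_j/v_i$ are nonpositive for $j\le i$. For $j>i$ they are nonnegative, and their sum is $\nu-\xi/v_i'$. Consequently,

$$
\frac{\sum_js_jv_j'+\eta W}{v_i'}\le\frac{\sum_js_jv_j}{v_i}+\nu
\le\frac{\sum_js_jv_j}{v_i}\Big(1+\frac\nu{s_i}\Big).
$$

Take logarithms and integrate against $F_i$. By (6) and (4), the increase in the loss at level $i$ is at most $\pi_iG(x)$. Finally, $\sum_i\pi_i=1+1/k$. ■

Assume $n\ge k^{30}$, and put $a=k^{12}$ and $\epsilon=a/n$. Let $\widehat S_j,\widehat F_j$ be the empirical versions of $S_j,F_j$. Set $\widetilde S_j=\widehat S_j+\epsilon$, and let $\widetilde F_j$ be $\widehat F_j$ plus a mass $\epsilon$ at $\tau+1$. The augmented estimator minimizes

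$$
\widehat L(g)+\epsilon\sum_i\log\frac W{w_i},\qquad
\widehat L(g)=\sum_i\int\log\frac{\sum_j\widetilde S_jw_j}{w_i}\,d\widehat F_i .
$$

A minimizer exists because $\widehat L\ge\log\epsilon$ and the second term is coercive modulo constants.

*Step 1: a consequence of stationarity.* Define

$$
q_j(t)=\frac{\widetilde S_j(t)\widehat w_j}{\sum_l\widetilde S_l(t)\widehat w_l},\qquad
K_{ij}=\int q_j\,d\widetilde F_i,\qquad\phi(x)=(1+x)e^{-x}.
$$

The first-order conditions are $\sum_iK_{ij}=\sum_iK_{ji}$ for every $j$. Thus, for every set $J$ of levels,

$$
\sum_{i\notin J,\,j\in J}K_{ij}=\sum_{i\in J,\,j\notin J}K_{ij}.
$$

Suppose that every score in $J$ exceeds every score outside $J$ by at least $x\ge0$. The augmented measure has mass at most 2, so

$$
\sum_{j\notin J}q_j\le\frac{2e^{-x}}{\sum_{i\in J}\widetilde S_i+2e^{-x}}.
$$

By (6), both sums of $K_{ij}$ above are at most $2e^{-x}\log(1+e^x)\le2\phi(x)$.

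Let $d_{ij}=\{\widehat g(j)-\widehat g(i)\}_+$. If $d_{ij}>0$, some gap between consecutive ordered scores separates $j$ from $i$ and has length at least $d_{ij}/(k-1)$. Hence

$$
K_{ij}\le2\phi\{d_{ij}/(k-1)\}. \tag{10}
$$

This also holds when $d_{ij}=0$. If $j$ has the largest score, the artificial failures give $K_{ij}\ge\epsilon/k\ge1/n$. It follows that the range of $\widehat g$ is at most $Ck\log n$.

*Step 2: fluctuations of the risk sets.* Let

$$
U_j=\frac{(S_j-\widehat S_j)_+}{\widetilde S_j},\qquad Z_{ij}=\int\frac{\widetilde S_jU_j^2}{\widetilde S_i}\,d\widehat F_i.
$$

We claim that

$$
E\sup_tU_j(t)\le Ca^{-1/4},\qquad EZ_{ij}\le\frac Cn\log(1+1/\epsilon). \tag{11}
$$

By the quantile transformation, $\widehat S_j$ can be represented as a uniform empirical distribution function evaluated at $S_j$. If $u_{(1)},\dots,u_{(n)}$ are the uniform order statistics, then

$$
\sup_tU_j(t)^4\le\sum_{m=0}^{n-1}\frac{(nu_{(m+1)}-m)_+^4}{(m+a)^4}.
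$$

The binomial lower tail bound gives $\Pr(nu_{(m+1)}>m+z)\le\exp[-z^2/\{2(m+z)\}]$. The $m$th numerator therefore has expectation at most $C(m+1)^2$, and the sum has expectation at most $C/a$. This proves the first claim.

For the second, let $N\sim\operatorname{Bin}(n-1,s)$ and $\mu=ns$. We have $E(N-\mu)^4\le C(1+\mu)^2$ and $\Pr(N<\mu/4)\le e^{-c\mu}$. Splitting on the latter event yields

$$
E\frac{(\mu-N)_+^4}{(N+a)^2}\le C,\qquad E\frac1{(N+a)^2}\le\frac C{(\mu+a)^2}.
$$

In each summand of $Z_{ij}$, condition on the failing observation, with time $t$. Removing that observation from the counts can only increase the integrand. By Cauchy–Schwarz, the conditional expectation of the integrand is at most $C/\{nS_i(t)+a\}$. Integrating against $F_i$ and using (6) proves (11).

Now set $I_{ij}=\int q_jU_j\,d\widehat F_i$ and $\gamma'=k^{-1}\log(1/\epsilon)$. If $d_{ij}\ge(k-1)\gamma'$, then (10) gives $I_{ij}\le2\phi(\gamma')\sup_tU_j(t)$. Otherwise, Cauchy–Schwarz, the inequality $q_j\le e^{d_{ij}}\widetilde S_j/\widetilde S_i$ and (10) give

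$$
I_{ij}^2\le K_{ij}e^{d_{ij}}Z_{ij}\le2(1+\gamma')e^{(k-2)\gamma'}Z_{ij}
=\frac{2(1+\gamma')e^{-2\gamma'}}\epsilon Z_{ij}.
$$

Using (11), we obtain

$$
\sum_{i,j}EI_{ij}\le Ck^2\{a^{-1/4}+(k/a)^{1/2}\}\phi(\gamma')\le\frac CkG(\gamma'). \tag{12}
$$

*Step 3: the excess risk.* Each integrand in $L^\epsilon(\widehat g)$ is monotone in $t$. By Step 1, its absolute value is at most $Ck\log n$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the expected supremum of $|\widehat F_i-F_i|$ over half-lines by $Cn^{-1/2}$. Replacing all $F_i$ by $\widehat F_i$ therefore costs at most $Ck^2n^{-1/2}\log n$ in expectation.

Next, replacing all $S_j$ by $\widehat S_j$ costs at most $\sum_{i,j}I_{ij}$, since $\log(1+z)\le z$. Thus

$$
EL_P(\widehat g)\le E\widehat L(\widehat g)+Ck^{-1}G(\gamma')+Ck^2n^{-1/2}\log n.
$$

Apply Lemma 6 to an arbitrary $g^\circ$, with $\eta=2\epsilon$. Writing $\gamma=k^{-1}\log n$, this choice gives

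$$
x=\gamma-k^{-1}\log(2k^{14})\in[\gamma/2,\gamma'].
$$

The resulting deterministic score $g$ satisfies $W/w_i\le n$. By minimality, $\widehat L(\widehat g)\le\widehat L(g)+k\epsilon\log n$. Since $E\{\widehat S_j(Y_l)\mid O_l\}\le S_j(Y_l)+1/n$, conditional Jensen's inequality gives $E\widehat L(g)\le L^{2\epsilon}(g)$. As $k\epsilon\le n^{-1/2}$, we conclude that

$$
E\,\mathcal E_P(\widehat g)\le(1+C/k)G(x)+Ck^2n^{-1/2}\log n. \tag{13}
$$

By (3), the last term is at most $Ck^3n^{1/k-1/2}G(\gamma)$. Hence (13) is $O\{G(\gamma)\}$ for fixed $k$. By (5), it is $\{1+o(1)\}G(\gamma)$ as $k\to\infty$, uniformly over $n\ge k^{30}$.

It remains to treat $n<k^{30}$. For every $g$, (6) gives

$$
PR(g)\ge E\log S_X(Y)\ge\sum_j\int_0^{P(X=j)}\log s\,ds\ge-1-\log k.
$$

Thus $\mathcal E_P(0)\le1+\log k$, while $G(\gamma)\ge\log\{k/(30\log k)\}$. This proves the upper bound in (ii). For each fixed $k$, only finitely many $n$ satisfy $n<k^{30}$, so the upper bound in (i) follows too.

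For (iii), use Lemma 6 with $x=\log n$. Minimize $L^\eta$, with $F_i$ replaced by $\widehat F_i$, subject to $W/\min_iw_i\le2/(x\eta)$. The integrands are again monotone and bounded by $Ck\log n$. The first estimate in Step 3 bounds the expected excess risk by $2G(\log n)+Ck^2n^{-1/2}\log n$, as required. ■

### A.4 Upper Bounds in Theorem 3

For a score $g$, put $\rho_{g,t}(O)=I(Y\ge t)e^{g(X)}/A_g(t)$. This is a probability density with respect to $P$. Let $E_t$ denote expectation under $\rho_{g^*,t}\,dP$, and set

$$
u=g-g^*,\qquad m(t)=E_tu,\qquad J(t)=\log E_te^{u-m(t)}.
$$

Condition (7) says that $E\{\Delta v(X)\}=\int E_tv\,dF(t)$ for all bounded $v$. Moreover, $J(t)$ is the Kullback–Leibler divergence of $\rho_{g^*,t}$ from $\rho_{g,t}$. Therefore

$$
\mathcal E_P(g)=\int J\,dF,\qquad
P\big(\sqrt{\rho_{g,t}}-\sqrt{\rho_{g^*,t}}\big)^2\le J(t)\le\tfrac12\|u\|_\infty^2. \tag{14}
$$

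The last inequality is Hoeffding's lemma.

**Lemma 7** *Let $\mathcal N$ be a finite set of scores. Suppose that every $g\in\mathcal N\cup\{g^*\}$ satisfies $\|g\|_\infty\le B$ and $\sup e^g\le MA_g(\tau)$, where $B,M\ge1$. Put $D=\log(n|\mathcal N|)$. With probability at least $1-1/n$, all $g\in\mathcal N$ satisfy*

$$
|PR_n(g)-PR_n(g^*)-\mathcal E_P(g)|\le\tfrac12\mathcal E_P(g)+CBMD/n.
$$

**Proof** Both losses are bounded by $2B$ in absolute value. We may therefore assume that $MD/n$ is smaller than a suitable constant. Write

$$
PR_n(g)-PR_n(g^*)=P_nZ+\frac1n\sum_i\Delta_i\log\frac{P_n\rho_{g,Y_i}}{P_n\rho_{g^*,Y_i}},
$$

where $Z=\Delta\{J(Y)+m(Y)-u(X)\}$. Then $PZ=\mathcal E_P(g)$ and $|Z|\le4B$.

Let $V(t)=E_t\{u-m(t)\}^2$. Jensen's inequality and the bound $e^z\ge1+z+z^2/3$ for $|z|\le1$ give

$$
J(t)\ge4B\log E_te^{\{u-m(t)\}/(4B)}\ge V(t)/(16B).
$$

Since $\rho_{g^*,\tau}\le M\rho_{g^*,t}$, we also have $\{m(\tau)-m(t)\}^2\le MV(t)$. By (7),

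$$
E[\Delta\{u(X)-m(\tau)\}^2]=\int\big[V(t)+\{m(t)-m(\tau)\}^2\big]\,dF(t).
$$

These facts and $0\le J\le4B$ imply $PZ^2\le CBM\mathcal E_P(g)$. By Bernstein's inequality and a union bound, with probability at least $1-1/(2n)$, all $g\in\mathcal N$ satisfy

$$
|P_nZ-PZ|\le\tfrac14\mathcal E_P(g)+CBMD/n,\qquad P_n\{\Delta J(Y)\}\le2\mathcal E_P(g)+CBD/n.
$$

For the second term of the decomposition, condition on $O_i$. Let $f$ be $\rho_{g,Y_i}$, $\rho_{g^*,Y_i}$ or their difference, so that $|f|\le M$. Apply Bernstein's inequality to the other $n-1$ observations and take a union bound over $i$ and $g$. With probability at least $1-1/(2n)$, all these functions satisfy

$$
|(P_n-P)f|\le C\{(Pf^2\,D/n)^{1/2}+MD/n\}. \tag{15}
$$

Each density has second moment at most $M$, so its empirical mean is at least $1/2$. By (14), their difference has second moment at most $4MJ(Y_i)$. The absolute value of the $i$th logarithm is thus at most $J(Y_i)/8+CMD/n$. Adding the bounds proves the lemma. ■

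For $0<h\le B$, the $B$-Lipschitz functions on the cube that are bounded by $B$ have an $h$-net $\mathcal N$ in the supremum norm with $\log|\mathcal N|\le C(B/h)^p$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

*Part (i).* By (C1), Lemma 7 applies with $M=e^{2B}/a_2$. Together with (14), it shows that the minimizer of $PR_n$ over $\mathcal N$ satisfies

$$
E\,\mathcal E_P(\widehat g)\le C\Big[h^2+\frac{BM}n\{(B/h)^p+\log n\}\Big]. \tag{16}
$$

Let $y=e^{2B}/n\le1$ and $h=By^{1/(p+2)}$. Since $\log n=2B+\log(1/y)$, the right side is at most $CB^2y^{2/(p+2)}$.

*Part (iii).* Under (D1), the function $\Lambda$ associated with $g^*$ satisfies

$$
E\{\Lambda(Y)\mid X\}\ge a_2\Lambda(\tau)\ge a_0a_2/Pe^{g^*}.
$$

By (7), $e^{g^*(X)}\le Pe^{g^*}/(a_0a_2)$ almost surely. Truncate $g^*$ above at its essential supremum. This preserves its loss, its bound and its Lipschitz constant. With $\mu(g)=Pe^g/\sup e^g$, we then have $\mu(g^*)\ge a_0a_2$. Also $A_g(\tau)\ge a_2Pe^g$ for every $g$.

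Take $h=Bn^{-1/(p+2)}$. If $h>1$, return zero, whose excess risk is $-PR(g^*)\le\log\{1/(a_0a_2^2)\}\le Ch^2$.

If $h\le1$, the net point $g_0$ nearest to $g^*$ has $\mu(g_0)\ge3\mu_0$, where $\mu_0=a_0a_2/(3e^2)$. Minimize $PR_n$ over the net points with $P_ne^g/\sup e^g\ge2\mu_0$, returning zero if there are none. By Hoeffding's inequality, with probability at least $1-2|\mathcal N|e^{-2n\mu_0^2}\ge1-C/n$, this set contains $g_0$ and is contained in $\{g\in\mathcal N:\mu(g)\ge\mu_0\}$. Lemma 7 applies to the latter set with $M=1/(a_2\mu_0)$. Hence (16) holds with this $M$, which proves (iii).

For part (ii), we bound the cost of shrinking a score. The proof uses the standard representation of the partial likelihood as a profile likelihood (Johansen, 1983).

**Lemma 8** *Assume (C1). Let $g$ be $B$-Lipschitz and bounded by $B$, and let $0<\theta\le1$ and $\ell>0$. There is a $B$-Lipschitz score $g'$ with $\sup g'-\inf g'\le2\theta B+\ell$ such that*

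$$
PR(g')\le PR(g)+(1-a_2)\log(1/\theta)+e^{-\ell}.
$$

**Proof** The case $F=0$ is trivial. Otherwise, add a constant to $g$ so that $\Lambda(\tau)=1$. Put $\chi=\min(g,\theta g)$ and $g'=\max(\chi,-\ell)$. This score has the stated range and Lipschitz constant.

Apply $\log A\le\lambda A-1-\log\lambda$ with $A=A_{g'}(t)$ and $\lambda(t)=\theta\Lambda(t)^{\theta-1}/A_g(t)$. By (6) with time reversed, $\int_{[0,y]}\lambda\,dF\le\Lambda(y)^\theta$. Define

$$
\zeta=e^{g(X)}\Lambda(Y),\qquad\zeta'=e^{\chi(X)}\Lambda(Y)^\theta.
$$

Using $E\Delta=E\zeta$, $g'\ge\chi$ and $e^{g'}\le e^\chi+e^{-\ell}$, we obtain

$$
PR(g')-PR(g)\le e^{-\ell}+E\big[\zeta'-\zeta+\Delta\{\log(1/\theta)+\log\zeta-\log\zeta'\}\big].
$$

If $g(X)\ge0$, then $\zeta'=\zeta^\theta$. Otherwise $\zeta\le\zeta'\le\zeta^\theta\le1$. In both cases $\zeta'$ lies between $\zeta$ and 1.

When $\Delta=1$, the bracket is at most $\log(1/\theta)$, because $z-\log z$ decreases as $z$ moves toward 1. When $\Delta=0$, it is at most $\zeta^\theta-\zeta\le1-\theta\le\log(1/\theta)$. When $\Delta=0$ and $Y=\tau$, it equals $e^{\chi(X)}-e^{g(X)}\le0$. The last event has probability at least $a_2$. ■

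*Part (ii).* Take $\ell=\sqrt{\log n}$ and $\theta=\min\{1,(\log n-2\ell)/(2B_n)\}$, so that $\theta\to1/\kappa$. Let $\mathcal N$ be a $(1/\log n)$-net, containing zero, of the $B_n$-Lipschitz functions bounded by $(\log n-\ell)/2$. It can be chosen with $D=O\{(\log n)^{2p}\}$. Since $PR$ is 2-Lipschitz in the supremum norm, Lemma 8 gives

$$
\min_{g\in\mathcal N}\mathcal E_P(g)\le(1-a_2)\log\kappa+o(1).
$$

On this net, $\rho_{g,t}\le M=ne^{-\ell}/a_2$, and $MD/n\to0$. Write

$$
PR_n(g)-PR(g)=(P_n-P)\Big[\Delta\Big\{\log\frac{A_g(Y)}{A_0(Y)}-g(X)\Big\}\Big]
+\frac1n\sum_i\Delta_i\log\frac{P_n\rho_{g,Y_i}}{P_n\rho_{0,Y_i}}.
$$

Apply Hoeffding's inequality to the first term, whose summands are bounded by $\log n$. Apply (15) with $f=\rho_{g,Y_i}$ to the second; this use of (15) requires no condition on $g^*$. Both terms are $o(1)$, uniformly over $\mathcal N$ and $P$, outside an event of probability $O(1/n)$. On that event the excess risk is $O(\log n)$. Minimizing $PR_n$ over $\mathcal N$ proves the upper bound. ■

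### A.5 Lower Bounds in Theorem 3

*Construction.* We add one level to Example 1 so that (C1) holds. Let $N=a_2(k+2)/(1-a_2)$, with $k$ large enough that $N\ge1$. Choose $b$ such that

$$
\log(k+2)\le b\le\min(k,\bar b),\qquad\bar b=2B-2\log\{2(k+1)(N+1)\}. \tag{17}
$$

Put $\gamma=b/k$, $w_j=e^{-(j-1)\gamma}$ for $j\le k$, $W=\sum_{j\le k}w_j$ and $\xi=W/(e^b-1)$. For a number $v\in(0,\xi)$ to be chosen, let

$$
\epsilon=(\xi-v)/W,\qquad w_{k+1}=v/(N+1).
$$

Add to $Q_\epsilon$ a level $k+1$, with a unit mass failing uniformly on $(k,k+1)$ and a mass $N$ censored at $\tau=k+1$. Call the result $Q^b$. Its total mass $z$ is at most $N+k+2$, so $P^b=Q^b/z$ satisfies (C1).

Let $A$ and $\Lambda$ correspond to these weights and $Q^b$. On $[0,k]$ they agree with the corresponding functions for $Q_{\xi/W}$, for which the weights are optimal by Lemma 5. Thus (7) holds at levels $1,\dots,k$ provided

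$$
(\xi-v)\Lambda(\tau)=\xi\Lambda(k). \tag{18}
$$

It then holds at level $k+1$ too, because it always holds for $u\equiv1$.

On $(k,k+1)$, we have $A(t)=\xi-v(t-k)/(N+1)\in[\xi/2,\xi]$. The left side of (18) is continuous in $v$, exceeds the right side at $v=0$, and vanishes at $v=\xi$. Fix a solution $v$. Since $\xi\Lambda(k)\in[e^{-1},k]$ and $\xi\{\Lambda(\tau)-\Lambda(k)\}\in[1,2]$, it satisfies

$$
\frac1{7(e^b-1)}\le\epsilon\le\frac1{e^b-1},\qquad v\ge\frac\xi{k+1}. \tag{19}
$$

As $e^{-b}\le\xi\le2ke^{-b}$, we get $|b+\log w_{k+1}|\le\log\{2(k+1)(N+1)\}$.

Place level $j\le k$ on the first coordinate axis at $x_1=1-2(j-1)/k$, and place level $k+1$ at $x_1=-2$. Define a continuous function $g^*$ of $x_1$ as follows. It equals $bx_1/2$ on $[-1,1]$ and $b/2+\log w_{k+1}$ at $-2$. It is linear on $[-2,-1]$ and constant on each side of $[-2,1]$. Its value at level $j$ is $b/2+\log w_j$, so it is a minimizer. By (17), it satisfies (C2). Hence $P^b\in\mathcal P(B)$.

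*Part (ii).* We may assume $\kappa>1$. Take

$$
k=\lceil\log^2n\rceil,\qquad b_0=\bar b\sim\kappa\log n,\qquad b_1=\log n+\log\log n.
$$

Both values satisfy (17) for large $n$. Denote the corresponding quantities by $\epsilon_i$ and $z_i$. Then $k/z_i\to1-a_2$ and $n\epsilon_i\to0$. Each $P^{b_i}$ is a mixture of one common law and a component of weight at most $\epsilon_i$. The total variation distance between the two laws of the sample therefore tends to zero.

Now let $g$ be an arbitrary score, with weights $w$ at the $k+1$ levels and $W=\sum_{j\le k}w_j$. As in Lemma 5,

$$
L_{Q^{b_i}}(g)=-k+k\Gamma\{w,\epsilon_iW+(N+1)w_{k+1}\}+\int_0^1\log\Big(N+s+\frac{\epsilon_iW}{w_{k+1}}\Big)ds.
$$

The integral is nonnegative. At the minimizer it is at most $\log\{(N+1)(k+1)\}$ by (19), and $\Gamma=G(b_i/k)$. Consequently, uniformly in $g$,

$$
\mathcal E_{P^{b_i}}(g)\ge\frac k{z_i}\big[\Gamma\{w,\epsilon_iW+(N+1)w_{k+1}\}-G(b_i/k)-o(1)\big].
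$$

Apply (8) with $r=\lceil k/\sqrt{\log n}\rceil$, and put $R_0=\epsilon_1\exp\{-(\log n)^{3/4}\}$. By (19), $\log(1/R_0)\sim\log n$.

If $R\ge R_0$, the first inequality in (8) and (3) give $\Gamma\ge\log(ek/\log n)-o(1)$. Since $G(b_0/k)=\log\{ek/(\kappa\log n)\}+o(1)$, it follows that

$$
\mathcal E_{P^{b_0}}(g)\ge(1-a_2)\log\kappa-o(1).
$$

If $R<R_0$, the second inequality gives $\Gamma\ge(\log n)^{1/4}$ for $i=1$, whereas $G(b_1/k)=O(\log\log n)$. Thus $\mathcal E_{P^{b_1}}(g)\to\infty$ uniformly over such scores.

An estimator with bounded worst-case risk must therefore have $R\ge R_0$ with probability tending to one under $P^{b_1}$. The same then holds under $P^{b_0}$, which proves the lower bound.

*Part (i).* Take $k=\lceil2B\rceil$ and $b=\bar b$. For large $B_0$, condition (17) holds and $\gamma\in[1/2,1]$. Return to the optimal weights, with $w_1=1$. On $(0,1)$ we have $A(t)=1-t+\nu$, where $\nu=1/(e^\gamma-1)\in[1/2,2]$. Hence

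$$
\alpha:=\int_0^1\Lambda(t)\,dt=\int_0^1\frac{1-t}{1-t+\nu}\,dt\le\frac23.
$$

Condition (7) at level 1 reads $\epsilon\Lambda(\tau)=1-\alpha$.

Divide $\mathcal C=[1,2]^p$ into cubes of side $h=1/\lceil(n\epsilon)^{1/(p+2)}\rceil$, with centers $x^{(l)}$. Fix a nonzero odd function $\varphi$ on $\mathbb R^p$, supported in $[-1/2,1/2]^p$, whose supremum norm and Lipschitz constant are at most $1/10$. For a sign vector $\sigma$, define

$$
\omega_\sigma(x)=1+h\sum_l\sigma_l\varphi\{(x-x^{(l)})/h\},\qquad
s_\sigma=\frac{1/\omega_\sigma-\alpha}{1-\alpha}.
$$

Then $|s_\sigma-1|\le h/3$ and $\int_{\mathcal C}\omega_\sigma=\int_{\mathcal C}s_\sigma\omega_\sigma=1$.

Replace level 1 by two groups of subjects with covariates in $\mathcal C$. Those who fail have covariate density 1 and independent uniform times on $(0,1)$. Those censored at $\tau$ have covariate density $\epsilon s_\sigma$. Because $\varphi$ is odd, the total mass $z$ does not depend on $\sigma$. By (17) and (19), it is still at most $N+k+2$. Let $P_\sigma$ be the normalized law.

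With weight $\omega_\sigma$ on $\mathcal C$, the functions $A$ and $\Lambda$ are unchanged, and

$$
\omega_\sigma\{\alpha+\epsilon s_\sigma\Lambda(\tau)\}=1.
$$

Thus $g^*+\log\omega_\sigma$ is a minimizer by (7). The perturbation has supremum norm and Lipschitz constant at most $1/9$, and it is supported where $g^*=b/2$. Hence $P_\sigma\in\mathcal P(B)$.

For any score $g$, put $\bar w=e^g/\int_{\mathcal C}e^g$. In (14), keep only $t\in(0,1/2)$ and the subjects who have covariates in $\mathcal C$ and fail after $t$. Since $A(t)\le3$,

$$
J(t)\ge\frac16\inf_{\lambda>0}\int_{\mathcal C}(\sqrt{\omega_\sigma}-\lambda\sqrt{\bar w})^2
\ge\frac1{12}\int_{\mathcal C}(\sqrt{\omega_\sigma}-\sqrt{\bar w})^2.
$$

The second inequality holds because both square roots are nonnegative unit vectors in $L_2(\mathcal C)$. Therefore

$$
\mathcal E_{P_\sigma}(g)\ge\frac1{24z}\int_{\mathcal C}(\sqrt{\omega_\sigma}-\sqrt{\bar w})^2. \tag{20}
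$$

We finish with Assouad's argument. Estimate each $\sigma_l$ by choosing the version of $\sqrt{\omega_\sigma}$ nearer to $\sqrt{\bar w}$ in $L_2$ on the $l$th cube. Each wrong sign contributes at least $ch^{p+2}$ to the integral in (20).

If $\sigma$ and $\sigma'$ differ in one coordinate, then

$$
\int\big(\sqrt{dP_\sigma}-\sqrt{dP_{\sigma'}}\big)^2\le\epsilon h^{p+2}/6\le1/(6n).
$$

The laws of the two samples are thus within total variation distance $6^{-1/2}<1/2$. Under the uniform prior on $\sigma$, each sign is wrong with probability at least $1/4$. Summing over the $h^{-p}$ cubes gives $\mathcal M_{\rm Lip}(n,B)\ge ch^2/z$.

Finally, $z\le CB$. By (19) and $n\ge e^{2B}$, we have $n\epsilon\ge1/7$ and $\epsilon\le CB^4e^{-2B}$. Hence

$$
\mathcal M_{\rm Lip}(n,B)\ge cB^{-1-8/(p+2)}(e^{2B}/n)^{2/(p+2)}\ge cB^{-4}(e^{2B}/n)^{2/(p+2)}.
$$

This completes the proof of Theorem 3. ■
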